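# Exact Threshold Decay Rates for Convergence and Dwell Time of Event-Triggered PI Algorithms with Smooth Convex Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study two event-triggered proportional-integral algorithms for distributed optimization, in which an agent broadcasts when its sampling error reaches a fixed multiple of a common threshold $\delta(t)$ decreasing to zero. The graph is undirected and connected, the local costs are convex with locally Lipschitz gradients, and the set of minimizers is nonempty and bounded. We prove that the agents converge to a single minimizer on every such problem if and only if $\delta$ is square integrable. For thresholds with $\delta(t/2)=O(\delta(t))$, we prove that the inter-event times have a positive, problem-dependent lower bound on every such problem if and only if $\liminf_{t\to\infty}t\delta(t)>0$. Hence $\delta(t)=(1+t)^{-p}$ gives both guarantees exactly when $1/2<p\le1$. Every integrable threshold, including the customary exponential one, has an unbounded average broadcast rate on some problem. Our counterexamples are trajectories of the algorithms themselves.**

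## I. Introduction

In distributed optimization, a network of agents minimizes a sum of private costs through local communication. The continuous-time proportional-integral (PI) algorithms of [2]–[4] reach an exact minimizer with constant gains. Event-triggered versions let an agent broadcast only when its state has moved far enough from the value it last sent.

A triggering law must exclude Zeno behavior, that is, infinitely many events in finite time. An implementation needs more, namely a *dwell time*: a positive lower bound on the inter-event times over the whole time axis [6]. For consensus, an exponential threshold gives a dwell time if its rate is below the algebraic connectivity [5], and dynamic laws give one by design [7]. For strongly convex optimization, the distributed law of [4] has a dwell time but reaches only a neighborhood of the minimizer. Exact schemes are given in [8]–[10] for settings in which the underlying flow converges exponentially.

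For merely convex costs, the convergence proofs known to us take the thresholds to be summable [1], [11]–[13], as in the theory of quasi-Fejér iterations [15]. For nonconvex costs, stationarity bounds under other thresholds appear in [14]. Closest to our work, Du, Yi, Zhang, George, and Yang [1] equipped two PI algorithms with exponential thresholds. They proved convergence and the absence of Zeno behavior for all differentiable convex costs. In their simulation, however, several agents broadcast more often late in the run than early. This suggests a question: *is there one threshold that gives both convergence and a dwell time on every smooth convex problem, and if so, how fast must it decay?*

*Statement of Contributions:* We answer this question for both algorithms of [1]. We assume an undirected connected graph, convex costs with locally Lipschitz gradients, a nonempty bounded set of minimizers, and a common nonincreasing threshold $\delta(t)\to0$.

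1. The agents always approach the set of minimizers. They converge to a single minimizer on every problem if and only if $\int_0^\infty\delta^2\,dt<\infty$.
2. If $\delta(t/2)=O(\delta(t))$, then every problem has a dwell time if and only if $\liminf t\delta(t)>0$. Necessity holds without the regularity condition.

Thus the summability assumed in earlier work is unnecessary for these algorithms, and it rules out a dwell time on some problems. The threshold $1/(1+t)$ gives both guarantees without any knowledge of the graph or the costs. To our knowledge, neither characterization was known. For power laws, the admissible range $1/2<p\le1$ is that of the Robbins–Monro step sizes [21], although here there is no noise and the gains are constant.

Section II collects preliminaries, and Section III states the problem. Section IV gives the results, Section V discusses two examples, and Section VI concludes. The proofs are in the Appendix.

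*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. Bold letters denote stacked vectors, such as $\boldsymbol x=[x_1,\dots,x_N]$. We write $\mathbf 1y$ for $\mathbf 1_N\otimes y$, and $L$ also for $L\otimes I_n$. The letters $C$ and $\alpha$ denote positive constants that do not depend on time and may change from line to line. At event times, derivatives are taken from the right.

## II. Preliminaries

Let $L$ be the weighted Laplacian of an undirected connected graph on $N\ge2$ agents. Let $\mathcal H=\{\boldsymbol u\in\mathbb R^{nN}:\sum_iu_i=0\}$, and let $P$ be the orthogonal projector onto $\mathcal H$. Then $L$ is positive definite on $\mathcal H$ and vanishes on $\mathcal H^\perp=\{\mathbf 1y:y\in\mathbb R^n\}$.

If $\phi$ is convex and $\nabla\phi$ is $M$-Lipschitz on an open ball, then all $u,v$ in that ball satisfy

$$\|\nabla\phi(u)-\nabla\phi(v)\|^2\le M\langle\nabla\phi(u)-\nabla\phi(v),u-v\rangle. \tag{1}$$

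Indeed, for smooth $\phi$ the gradient difference is $H(u-v)$ with $0\preceq H\preceq MI$. The general case follows by mollification.

## III. Problem Formulation and Motivation

Agent $i$ knows a cost $f_i:\mathbb R^n\to\mathbb R$, and the network seeks a minimizer of $f=\sum_if_i$.

**Assumption 1.** *Each $f_i$ is convex and has a locally Lipschitz gradient. The set $X^*=\arg\min f$ is nonempty and bounded.*

Let $\hat x_j,\hat q_j$ be the values last broadcast by agent $j$. The first algorithm of [1], based on [2], [3], is

$$\dot q_i=\sum_jL_{ij}\hat x_j,\qquad \dot x_i=-\sum_jL_{ij}\hat x_j-\sum_jL_{ij}\hat q_j-\nabla f_i(x_i). \tag{2}$$

The second, based on [4], requires $\sum_iq_i(0)=0$ and is

$$\dot q_i=\sum_jL_{ij}\hat x_j,\qquad \dot x_i=-\sum_jL_{ij}\hat x_j-q_i-\nabla f_i(x_i). \tag{3}$$

A *threshold* is a continuous nonincreasing function $\delta:[0,\infty)\to(0,\infty)$ that tends to zero. It is *doubling* if $\sup_t\delta(t/2)/\delta(t)<\infty$. Given gains $a_i,c_i>0$, agent $i$ broadcasts at $t_1^i=0$ and at

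$$t^i_{k+1}=\inf\big\{t>t_k^i:\ \|x_i(t)-x_i(t^i_k)\|\ge a_i\delta(t)\ \text{ or }\ \|q_i(t)-q_i(t^i_k)\|\ge c_i\delta(t)\big\}. \tag{4}$$

For (3), the test on $q_i$ is omitted. The choice $\delta(t)=e^{-bt}$ gives the laws of [1] with a common rate.

An *instance* consists of a dimension $n$, a graph, costs satisfying Assumption 1, gains, and an admissible initial state. It *has a dwell time* if there is $\tau>0$ such that any two consecutive events of the same agent are at least $\tau$ apart. Let $K_i(T)$ be the number of broadcasts of agent $i$ in $[0,T]$. A dwell time implies $K_i(T)=O(T)$.

The two goals pull in opposite directions. A slowly decaying threshold lets errors accumulate along $X^*$, while a quickly decaying one can shrink faster than the agents slow down.

## IV. Exact Conditions on the Threshold

All results in this section hold for each of (2) and (3) under the law (4). We begin with convergence.

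**Theorem 1.** *Let $\delta$ be a threshold.*

*(i) On every instance, the solution is global, bounded, and free of Zeno behavior. Moreover, $\|x_i-x_j\|\to0$ and $\operatorname{dist}(x_i,X^*)\to0$ for all $i,j$.*

*(ii) If $\int_0^\infty\delta^2dt<\infty$, then on every instance all $x_i(t)$ converge to the same point of $X^*$.*

*(iii) If $\int_0^\infty\delta^2dt=\infty$, then there is an instance with $N=n=2$ and unit gains on which neither $x_1(t)$ nor $x_2(t)$ converges.*

**Proof:** See Appendix B. ■

**Remark 1.** *Part (i) is related to results on nonexpansive iterations with nonsummable errors [17]. The square appears in (ii) because sampling errors affect the network average only by shifting the points at which gradients are evaluated. Such shifts have a quadratic effect, as observed for inexact oracles in [16]. For (iii), we show that the triggers sustain an oscillation transverse to $X^*$, which drives a drift along $X^*$ at speed of order $\delta^2$. A similar drift is known for normalized gradient descent [20].*

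We turn to the inter-event times.

**Theorem 2.** *Let $\delta$ be a threshold.*

*(i) On every instance there is $C$ such that, for all $i,j$ and $t\ge0$,*

$$\|\dot x_i\|+\|\dot q_i\|+\|x_i-x_j\|+\|\nabla f(x_i)\|\le C\Big(\delta(t/2)+\frac1{1+t}\Big). \tag{5}$$

*(ii) If $\delta$ is doubling and $\liminf_{t\to\infty}t\delta(t)>0$, then every instance has a dwell time.*

*(iii) If $\liminf_{t\to\infty}t\delta(t)=0$, then on every connected graph there is an instance with $n=1$, unit gains, and a unique minimizer such that $\limsup_{T\to\infty}K_i(T)/T=\infty$ for all $i$.*

*(iv) There is a two-agent instance with strongly convex quadratic costs on which events never stop and are at most $100$ time units apart. On this instance $(\boldsymbol x,\boldsymbol q)\to0$, but $\|(\boldsymbol x(t),\boldsymbol q(t))\|\ge\delta(t)/100$ for all $t$.*

**Proof:** See Appendix C. ■

An integrable threshold satisfies $t\delta(t)\to0$, because it is nonincreasing. The two theorems therefore answer our question.

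**Corollary 1.** *A doubling threshold gives both convergence to a single minimizer and a dwell time on every instance if and only if*

$$\int_0^\infty\delta(t)^2dt<\infty\qquad\text{and}\qquad\liminf_{t\to\infty}t\delta(t)>0 .$$

*For $\delta(t)=(1+t)^{-p}$, this means $1/2<p\le1$. No integrable threshold, doubling or not, gives a dwell time on every instance.*

Convexity gives $f(x_i)-\min f\le\|\nabla f(x_i)\|\operatorname{dist}(x_i,X^*)$. Combining this with (5) and Theorem 1(i) yields a rate at the endpoint $p=1$.

**Corollary 2.** *Let $\delta(t)=1/(1+t)$. On every instance, the agents converge to a common minimizer, there is a dwell time, and $f(x_i(t))-\min f=o(1/t)$ for all $i$.*

**Remark 2.** *By Theorem 2(iv), no threshold achieves $K_i(T)=o(T)$ on all instances. The thresholds of Corollary 1 therefore attain the best possible order of the broadcast count.*

**Remark 3.** *The dwell time depends on the instance. Our lower bound on it is very conservative, since the proof loses a factor $4^{3^n}$. Periodic sampling has a known dwell time, but its period must be fitted to the network. The law (4) needs no such tuning.*

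## V. Examples

The first example shows that exponential thresholds can be costly on an ordinary problem. Take any connected graph, unit gains, $f_i(x)=x^4/4$, $x_i(0)=1$, and $q_i(0)=0$. The agents move and trigger together, so $x_i(t)=(1+2t)^{-1/2}$ for every threshold.

Each agent travels at least $(1+2T)^{-3/2}$ during $[T-1,T]$. Hence $\delta(t)=e^{-bt}$ forces

$$K_i(T)\ge e^{b(T-1)}(1+2T)^{-3/2}-1 .$$

With $\delta(t)=1/(1+t)$, each agent has $O(2^{k/2})$ events in $[2^k,2^{k+1}]$. The same trajectory then costs only $O(\sqrt T)$ broadcasts.

The second example is the instance of Theorem 2(iv), which shows the price of this guarantee. Under a polynomial threshold, its state converges only polynomially although the costs are strongly convex. Exponential thresholds keep the advantage of exponential convergence when the restricted strong convexity assumed in [1] is known to hold.

## VI. Conclusions

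For two event-triggered PI algorithms with smooth convex costs, we characterized the thresholds that guarantee convergence to a single minimizer. Among doubling thresholds, we also characterized those that guarantee a dwell time. The two ranges overlap, and the overlap contains no integrable threshold. We leave open the exact dwell-time condition for thresholds that are not doubling, and the case of gradients that are merely continuous.

## References

[1] W. Du, X. Yi, S. Zhang, J. George, and T. Yang, "Event-triggered proportional-integral algorithms for distributed optimization."

[2] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. Allerton Conference*, 2010.

[3] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[4] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

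[5] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, 2013.

[6] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," arXiv:1712.00429.

[7] J. Berneburg and C. Nowzari, "Robust dynamic event-triggered coordination with a designable minimum interevent time," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[8] H. Yu and T. Chen, "A new Zeno-free event-triggered scheme for robust distributed optimal coordination," *Automatica*, vol. 129, 2021.

[9] L. Li, Y. Yu, X. Li, and L. Xie, "Exponential convergence of distributed optimization for heterogeneous linear multi-agent systems," arXiv:2101.04353.

[10] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," arXiv:2203.02210.

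[11] C. Liu, H. Li, and Y. Shi, "Resource-aware exact decentralized optimization using event-triggered broadcasting," arXiv:1907.10179.

[12] Y. Huang, X. Zeng, Z. Meng, and J. Sun, "Distributed event-triggered algorithm for convex optimization with coupled constraints," arXiv:2210.14415.

[13] H. Li, M. Shi, S. Qin, and M. Wang, "Distributed optimal resource allocation search: A dynamic event-triggered algorithm," arXiv:2606.03277.

[14] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, and G. Y. Li, "Event-triggered gossip for distributed learning," arXiv:2602.19116.

[15] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, 2001.

[16] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, 2014.

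[17] E. Pustylnik, S. Reich, and A. J. Zaslavski, "Inexact orbits of nonexpansive mappings," *Taiwanese J. Mathematics*, vol. 12, 2008.

[18] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, 1991.

[19] J. W. Siegel and S. Wojtowytsch, "A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces," arXiv:2310.17610.

[20] S. Arora, Z. Li, and A. Panigrahi, "Understanding gradient descent on the edge of stability in deep learning," in *Proc. ICML*, 2022.

[21] H. Robbins and S. Monro, "A stochastic approximation method," *Annals of Mathematical Statistics*, vol. 22, 1951.

## Appendix

### A. Useful Lemmas

We first put both algorithms in one form. For (2), let $B=L$ and $\boldsymbol\lambda=P\boldsymbol q$; the average of the $q_i$ is constant. For (3), let $B=L^{1/2}$, and let $\boldsymbol\lambda\in\mathcal H$ solve $B\boldsymbol\lambda=\boldsymbol q$. With $F(\boldsymbol x)=\sum_if_i(x_i)$, the state $z=(\boldsymbol x,\boldsymbol\lambda)\in\mathbb R^{nN}\times\mathcal H$ satisfies

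$$\dot z=\Phi(z)+d,\qquad \Phi(z)=Az-(\nabla F(\boldsymbol x),0),\qquad A(\boldsymbol u,\boldsymbol\mu)=(-L\boldsymbol u-B\boldsymbol\mu,\ B\boldsymbol u). \tag{6}$$

Here $d=(d_1,d_2)=(-L\boldsymbol e^x-L\boldsymbol e^q,\ B\boldsymbol e^x)$ with $\boldsymbol e^x=\hat{\boldsymbol x}-\boldsymbol x$. For (2), $\boldsymbol e^q=\hat{\boldsymbol q}-\boldsymbol q$, and for (3), $\boldsymbol e^q=0$. By (4),

$$d(t)\in\mathcal H\times\mathcal H,\qquad\|d(t)\|\le C\delta(t).$$

Fix $x^*\in X^*$. Since $\nabla F(\mathbf 1x^*)\in\mathcal H$, there is $\boldsymbol\lambda^*\in\mathcal H$ with $B\boldsymbol\lambda^*=-\nabla F(\mathbf 1x^*)$. Subtract from each $f_i$ its affine approximation at $x^*$, and subtract $\boldsymbol\lambda^*$ from $\boldsymbol\lambda$. This preserves (6) and changes $f$ only by a constant.

We may therefore assume that $f_i\ge0$, and that $f_i$ and $\nabla f_i$ vanish on $X^*$. The compact set $Z^*=\{(\mathbf 1x,0):x\in X^*\}$ then consists of equilibria of $\Phi$. For $\xi=(\boldsymbol u,\boldsymbol\mu)\in\mathbb R^{nN}\times\mathcal H$, write $\xi^\perp=(P\boldsymbol u,\boldsymbol\mu)$.

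The first lemma uses a standard cross term, as in the exponential convergence proof of [1].

**Lemma 1.** *Let $M>0$ and $Q(\xi)=\frac12\|\xi\|^2+\epsilon\langle\boldsymbol u,B\boldsymbol\mu\rangle$. For small $\epsilon>0$, we have $\frac14\|\xi\|^2\le Q(\xi)\le\|\xi\|^2$. Moreover, whenever $\dot\xi=A\xi-(\boldsymbol b,0)+e$ with $e\in\mathcal H\times\mathcal H$,*

$$\frac{d}{dt}Q(\xi)\le-\alpha\|\xi^\perp\|^2-\langle\boldsymbol b,\boldsymbol u\rangle+\frac{\|\boldsymbol b\|^2}{2M}+C\|e\|^2. \tag{7}$$

**Proof:** The bounds on $Q$ are immediate. Its derivative equals

$$-\langle\boldsymbol u,L\boldsymbol u\rangle-\langle\boldsymbol b,\boldsymbol u\rangle+\epsilon\big(\|B\boldsymbol u\|^2-\|B\boldsymbol\mu\|^2-\langle L\boldsymbol u+\boldsymbol b,B\boldsymbol\mu\rangle\big)+\langle\nabla Q(\xi),e\rangle .$$

The bracket is at most $\|B\boldsymbol u\|^2+\|L\boldsymbol u\|^2+\|\boldsymbol b\|^2-\frac12\|B\boldsymbol\mu\|^2$. The last term is at most $C\|\xi^\perp\|\|e\|$, because $e\in\mathcal H\times\mathcal H$. Both $L$ and $B$ are positive definite on $\mathcal H$ and vanish on $\mathcal H^\perp$. A small $\epsilon$ and Young's inequality thus give (7). ■

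The second lemma concerns two agents joined by an edge of weight $1/2$. They have unit gains and the same cost $\varphi(u,s)$ on $\mathbb R^2$, which satisfies Assumption 1 and is even in $u$. We use the original variables of (2) and (3). By symmetry, the form

$$x_1=(u,s),\qquad x_2=(-u,s),\qquad q_1=-q_2=(r,0)$$

is preserved, and the agents trigger at the same times $t_k$. The dynamics reduce to

$$\dot u=-\hat u-\tilde r-\varphi_u,\qquad\dot r=\hat u,\qquad\dot s=-\varphi_s, \tag{8}$$

where $\tilde r=\hat r$ for (2) and $\tilde r=r$ for (3). We start from $u(0)=\delta(0)$ and $r(0)=s(0)=0$.

Put $\zeta=(u,r)$ and $|\zeta|=\max\{|u|,|r|\}$. The matrix $J=\begin{bmatrix}-1&-1\\1&0\end{bmatrix}$ has eigenvalues $(-1\pm i\sqrt3)/2$. Hence $|e^{tJ}\zeta|\le C_0e^{-t/2}|\zeta|$ for an absolute constant $C_0\ge1$. Define $\gamma=\min\{10^{-6},1/(4C_0)\}$ and

$$\omega(t)=C_0\delta(0)e^{-t/4}+2C_0\int_0^te^{-(t-t')/4}\delta(t')\,dt'.$$

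Then $\omega\le8C_0\delta(0)$ and $\omega(t)\to0$.

**Lemma 2.** *Consider the condition*

$$|\varphi_u|+|\varphi_s|\le\gamma|u|\quad\text{along the solution of (8).} \tag{9}$$

*(a) If (9) holds on $[0,T]$, then $|\zeta|\le\omega$ on $[0,T]$.*

*(b) If (9) holds for all time, then $t_{k+1}-t_k\le100$ for all $k$, and $|\zeta(t)|\ge\delta(t)/100$ for all $t$.*

*(c) If (9) holds for all time, then, with an absolute constant $C_1$ and for all $T<T'$,*

$$\int_T^{T'}\delta^2dt\le C_1\Big(\delta(0)^2+\int_T^{T'}u^2dt\Big).$$

**Proof:** The solution is global and free of Zeno behavior by Theorem 1(i), whose proof does not use this lemma.

(a) We have $|\dot\zeta-J\zeta|\le2\delta+\gamma|\zeta|$. Variation of constants and Gronwall's inequality give the claim.

(b) Let a subscript $k$ denote the value at $t_k$. We prove by induction that

$$\delta(t_k)\le10|\zeta_k|. \tag{10}$$

This holds at time zero. Assume it for $k$. For $t\in[t_k,t_{k+1}]$, put $h=t-t_k$ and $e(t)=-\int_{t_k}^t\varphi_u$. Integrating (8) gives

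$$r=r_k+hu_k,\qquad u=u_k-\pi(h)+e,\qquad\pi(h)=h(u_k+r_k)+\beta h^2u_k, \tag{11}$$

with $\beta=0$ for (2) and $\beta=1/2$ for (3). By (4) and (10), $|u-u_k|\le10|\zeta_k|$, so $|u|\le11|\zeta_k|$. As long as $h\le100$, condition (9) yields

$$|e|+|s-s_k|\le|\zeta_k|/100. \tag{12}$$

Suppose that no event occurs up to $h=100$. Then $|\pi|\le11|\zeta_k|$ on $[0,100]$. The identity $4\pi(50)-\pi(100)=100(u_k+r_k)$ gives $|u_k+r_k|\le0.55|\zeta_k|$.

We also have $|u_k|\le0.1|\zeta_k|$. For (2), this follows from the test on $q_i$, which gives $100|u_k|\le10|\zeta_k|$. For (3), it follows from $\pi(100)-2\pi(50)=2500u_k$. Hence $|\zeta_k|\le0.65|\zeta_k|$, which contradicts (10). So $t_{k+1}-t_k\le100$.

Next, (11) gives

$$u+hr=\Delta u_k+e,\qquad\Delta=1-h+(1-\beta)h^2\ge1-h+h^2/2 .$$

For all $h\ge0$, we have $1\le2\Delta$, $h\le3\Delta$, $1+h\le5\Delta$, and $h+h^2\le8\Delta$. Therefore $|u_k|\le5|\zeta|+2|e|$ and $h|u_k|\le8|\zeta|+3|e|$. It follows that

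$$|\zeta-\zeta_k|\le8|\zeta|+3|e|. \tag{13}$$

By (12) and (13), $|\zeta_k|\le9|\zeta|+0.03|\zeta_k|$, so $|\zeta_k|\le10|\zeta|$. With (10), this gives $|\zeta(t)|\ge\delta(t)/100$ on $[t_k,t_{k+1}]$. At $t_{k+1}$, one of the tests in (4) holds with equality. Thus

$$\delta(t_{k+1})\le|\zeta_{k+1}-\zeta_k|+|s_{k+1}-s_k|\le8|\zeta_{k+1}|+0.03|\zeta_k|\le10|\zeta_{k+1}|,$$

which completes the induction.

(c) On $[t_k,t_{k+1}]$, the function $u-e$ is a polynomial of degree at most two. Expanding it in Legendre polynomials shows that its supremum is at most three times its root mean square (rms). Hence $\sup|u|\le3\operatorname{rms}(u)+4\sup|e|$.

Since $\sup|e|\le100\gamma\sup|u|$, we get $\sup|u|\le4\operatorname{rms}(u)$. So $\int\hat u^2\le16\int u^2$ on each inter-event interval. Parts (a) and (b) bound the contribution of the two incomplete intervals at the ends of $[T,T']$, and so

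$$\int_T^{T'}\hat u^2dt\le16\int_T^{T'}u^2dt+C\delta(0)^2 .$$

Moreover, $|\tilde r-r|\le100|\hat u|$, and therefore

$$\frac{d}{dt}(ur)=u\hat u-r\hat u-r\tilde r-r\varphi_u\le-\tfrac12r^2+C(u^2+\hat u^2).$$

Integration gives $\int_T^{T'}r^2dt\le C\big(\delta(0)^2+\int_T^{T'}u^2dt\big)$. All these constants are absolute. Since $\delta^2\le10^4(u^2+r^2)$ by (b), the claim follows. ■

### B. Proof of Theorem 1

(i) Convexity gives $\langle\Phi(z)-\Phi(z'),z-z'\rangle\le0$. Hence the flow $S_h$ of $\dot z=\Phi(z)$ is nonexpansive. As long as the triggered solution exists, it satisfies

$$\|z(t+h)-S_hz(t)\|\le Ch\delta(t). \tag{14}$$

The flow fixes each point of $Z^*$, so $z$ and $\dot z$ are bounded on bounded time intervals. On such intervals $\delta$ is bounded below, and hence so are the inter-event times. This proves global existence and excludes Zeno behavior.

Let $\rho(z)=\operatorname{dist}(z,Z^*)$, which is nonincreasing along $S_h$. Apply LaSalle's principle to $\|S_hz-z^*\|^2$ with $z^*=(\mathbf 1x^*,0)$. On the limiting invariant set,

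$$L\boldsymbol x=0,\qquad 0\le F(\boldsymbol x)\le\langle\nabla F(\boldsymbol x),\boldsymbol x-\mathbf 1x^*\rangle=0.$$

So $\boldsymbol x=\mathbf 1y$ with $y\in X^*$, and $\nabla F(\boldsymbol x)=0$. Then $\dot{\boldsymbol x}=-B\boldsymbol\lambda$ lies in both $\mathcal H$ and $\mathcal H^\perp$, which forces $\boldsymbol\lambda=0$. Thus $\rho(S_hz)\to0$ for every $z$.

Fix $\ell>0$. By Dini's theorem on the compact set $\{\rho\le\ell\}$, there is $T$ such that $\rho(S_Tz)\le\ell/2$ whenever $\rho(z)\le\ell$. If $\rho(z)>\ell$, choose $z'$ with $\rho(z')\le\ell$ and $\|z-z'\|=\rho(z)-\ell$. Nonexpansiveness then gives $\rho(S_Tz)\le\rho(z)-\ell/2$.

For large $t$, the right side of (14) is at most $\ell/4$ for all $h\le T$. Therefore

$$\rho(z(t+T))\le\max\{\rho(z(t))-\ell/4,\ 3\ell/4\},\qquad\sup_{h\le T}\rho(z(t+h))\le\rho(z(t))+\ell/4 .$$

Iterating gives $\limsup\rho(z(t))\le\ell$. Since $\ell$ is arbitrary, (i) follows.

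(ii) By (i), some open ball contains $X^*$ and all $x_i(t)$. Let $M$ be a common Lipschitz constant of the $\nabla f_i$ on this ball. For any $z^*=(\mathbf 1x^*,0)\in Z^*$, put

$$\boldsymbol g=\nabla F(\boldsymbol x),\qquad\Gamma=\langle\boldsymbol g,\boldsymbol x-\mathbf 1x^*\rangle .$$

By (1), $\|\boldsymbol g\|^2\le M\Gamma$. Lemma 1 with $\xi=z-z^*$ and $\boldsymbol b=\boldsymbol g$ gives

$$\frac{d}{dt}Q(z-z^*)\le-\alpha\|z^\perp\|^2-\tfrac12\Gamma+C\delta^2. \tag{15}$$

If $\delta^2$ is integrable, then $Q(z(t)-z^*)+C\int_t^\infty\delta^2$ is nonincreasing, so $Q(z(t)-z^*)$ has a limit. By (i), we may choose $z^*$ to be a cluster point of $z(t)$. The limit is then zero, and $z(t)\to z^*$.

(iii) For $\kappa>0$, replacing $f_i$ by $\kappa^2f_i(\cdot/\kappa)$ and $\delta$ by $\kappa\delta$ multiplies solutions by $\kappa$. We may therefore assume $8C_0\delta(0)\le1/2$.

*Step 1: a family of costs.* Let $\Theta$ be the class of even functions $\theta$ that are $C^2$ away from zero and satisfy

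$$|\theta|\le1,\qquad|u\theta'(u)|+|u^2\theta''(u)|\le C_2 .$$

The absolute constant $C_2$ is chosen so that $\theta$ can pass smoothly between $-1$ and $1$ on any interval $[\ell/2,\ell]$. This is possible because the conditions are scale invariant.

Put $\psi(u)=u^2\theta(u)$. Uniformly over $\Theta$, we have $|\psi'|\le C|u|$ and $|\psi''|\le C$ for $u\ne0$, so $\psi'$ is Lipschitz. Fix a smooth, radial, compactly supported $\chi$ that equals one on the disc of radius $2$. Define

$$\varphi=\varepsilon\Big[\frac\Lambda2u^2+\chi\,m+\Lambda\,(u^2+s^2-2)_+^2\Big],\qquad m(u,s)=\tfrac12u^2s^2-s\psi(u).$$

On the disc of radius $2$, for $u\neq0$, we have $m_{ss}=u^2$, $|m_{us}|\le C|u|$, and $|m_{uu}|\le C$. So the Hessian of $\frac\Lambda2u^2+m$ is positive semidefinite there if $\Lambda\ge C+C^2$. Outside this disc, the Hessian of $\chi m$ is bounded by an absolute constant, while that of the convex function $(u^2+s^2-2)_+^2$ is at least $8I$.

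Hence, for a large absolute constant $\Lambda$, the Hessian of $\varphi$ is positive semidefinite almost everywhere. As $\nabla\varphi$ is locally Lipschitz, $\varphi$ is convex. It is also coercive and even in $u$, so Assumption 1 holds for $f_1=f_2=\varphi$.

On the disc $u^2+s^2\le2$, we have $|\varphi_u|+|\varphi_s|\le C\varepsilon|u|$. Fix an absolute constant $\varepsilon>0$ such that (9) holds on this disc. There, the last equation of (8) reads

$$\dot s=-\varepsilon u^2\,(s-\theta(u)). \tag{16}$$

While the solution stays in this disc, Lemma 2(a) gives $|u|\le1/2$, and (16) gives $|s|\le1$. So it never reaches the boundary. All of Lemma 2 thus applies, with bounds that do not depend on $\theta\in\Theta$.

*Step 2: choice of $\theta$.* Set $\ell_1=1$. Given $\ell_k$, choose successively:

- $T_k\ge k$ such that $\omega\le\ell_k/2$ on $[T_k,\infty)$;
- $T_k'>T_k$ such that $\int_{T_k}^{T_k'}\delta^2dt\ge C_1(1+3/\varepsilon)$, which is possible since $\int_0^\infty\delta^2dt=\infty$;
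- $\ell_{k+1}\in(0,\ell_k/4]$ such that $2\varepsilon\ell_{k+1}^2(T_k'-T_k)\le1/4$.

These choices depend only on $\delta$. Take $\theta\in\Theta$ with $\theta(u)=(-1)^k$ for $\ell_{k+1}\le|u|\le\ell_k/2$ and every $k\ge1$.

On $[T_k,T_k']$ we have $|u|\le\ell_k/2$, so $u^2|\theta(u)-(-1)^k|\le2\ell_{k+1}^2$. Lemma 2(c) gives $\varepsilon\int_{T_k}^{T_k'}u^2dt\ge3$. Applying variation of constants to (16), we obtain

$$|s(T_k')-(-1)^k|\le2e^{-3}+\tfrac14<\tfrac12 .$$

Thus $s(t)$, the second coordinate of both agents, does not converge. ■

### C. Proof of Theorem 2

(i) We keep the notation of Appendix B(ii). Inequality (15) holds for every threshold.

*Step 1: an inequality for the speed.* Let $v=(\boldsymbol v_1,\boldsymbol v_2)=\Phi(z)$, which is locally Lipschitz in time. Almost everywhere,

$$\dot v=Av-(\dot{\boldsymbol g},0)+Ad,\qquad Ad\in\mathcal H\times\mathcal H .$$

Applying (1) to difference quotients gives $\|\dot{\boldsymbol g}\|^2\le M\langle\dot{\boldsymbol g},\dot{\boldsymbol x}\rangle$. Since $\dot{\boldsymbol x}=\boldsymbol v_1+d_1$, Young's inequality yields

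$$\langle\dot{\boldsymbol g},\boldsymbol v_1\rangle\ge\frac{\|\dot{\boldsymbol g}\|^2}{2M}-\frac M2\|d_1\|^2 .$$

Lemma 1 now gives $\frac{d}{dt}Q(v)\le-\alpha\|v^\perp\|^2+C\delta^2$.

Let $y=\frac1N\sum_ix_i$ and $\phi=f/N$. Because $d_1\in\mathcal H$, the average of the components of $\boldsymbol v_1$ is $\dot y=-\frac1N\sum_i\nabla f_i(x_i)$. Define $R\ge0$ by

$$R^2=\tfrac2NQ(v)=\|\dot y\|^2+\tfrac2NQ(v^\perp).$$

Since $\boldsymbol v_2=B\boldsymbol x$, we have $\|P\boldsymbol x\|\le C\|v^\perp\|$. Hence $w=\dot y+\nabla\phi(y)$ satisfies $\|w\|\le C\|v^\perp\|$. Let $\nu$ be a sufficiently large constant multiple of $\|v^\perp\|$. Then there are constants $\alpha_1,C_3>0$ such that

$$\|w\|\le\nu,\qquad R-\nu\le\|\dot y\|\le R,\qquad\frac{d}{dt}R^2\le\alpha_1(C_3^2\delta^2-\nu^2). \tag{17}$$

In particular,

$$-\frac{d}{dt}\phi(y)=\|\dot y\|^2-\langle w,\dot y\rangle\ge R^2-3R\nu. \tag{18}$$

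*Step 2: the speed is small at some time.* Let $E=\phi(y)+\frac{9}{2\alpha_1}R^2\ge0$. By (17), (18), and $3R\nu\le\frac12R^2+\frac92\nu^2$,

$$\dot E\le-\tfrac12R^2+C\delta^2. \tag{19}$$

We have $R^2\le C(\|z^\perp\|^2+\|\boldsymbol g\|^2)$ and

$$f(y)\le F(\boldsymbol x)+\|\boldsymbol g\|\|P\boldsymbol x\|+\tfrac M2\|P\boldsymbol x\|^2 .$$

Since $F(\boldsymbol x)\le\Gamma$ and $\|\boldsymbol g\|^2\le M\Gamma$, it follows that $E\le C(\|z^\perp\|^2+\Gamma)$. So (15) gives $\frac{d}{dt}Q(z-z^*)\le-\alpha E+C\delta^2$.

Fix $T\ge1$ and put $\eta=\delta(T/2)$. Integrate the last inequality over $[T/2,3T/4]$ and use the boundedness of $z$. This yields a time in that interval at which $E\le C(1/T+\eta^2)$. Integrating (19) from that time to $T$ gives

$$\int_{3T/4}^TR^2dt\le C(1/T+T\eta^2).$$

Hence there is $t_0\in[3T/4,T)$ with

$$R(t_0)\le C(1/T+\eta). \tag{20}$$

*Step 3: the speed cannot grow much afterwards.* A dwell time needs a bound at every time, which (20) does not give. We show that each fourfold increase of $R$ requires a new gradient direction, and that $\mathbb R^n$ has room for only boundedly many. Finite dimension plays a similar role in the length bounds for steepest descent curves in [18].

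Let $\vartheta=1/200$ and $G_0=\max\{R(t_0),C_3\eta/\vartheta\}$. We claim that

$$R(T)\le4^{3^n}G_0. \tag{21}$$

Suppose not. For $k=0,\dots,3^n$, let $G_k=4^kG_0$, and let $\tau_k$ be the last time in $[t_0,T]$ at which $R=G_k$. These times increase strictly with $k$, they are less than $T$, and $R\ge G_k$ on $[\tau_k,T]$. Integrating the last inequality in (17) gives, for $t\in[\tau_k,T]$,

$$\int_{\tau_k}^t\nu^2\le C_3^2\eta^2(t-\tau_k)\le\vartheta^2\int_{\tau_k}^tR^2. \tag{22}$$

Divide by $t-\tau_k$ and let $t\downarrow\tau_k$. By continuity, $\nu(\tau_k)\le\vartheta G_k$. Put $y_k=y(\tau_k)$ and $g_k=\nabla\phi(y_k)$. Then (17) gives

$$(1-2\vartheta)G_k\le\|g_k\|\le(1+\vartheta)G_k .$$

Let $\sigma_k=g_k/\|g_k\|$. Fix $j>k$, and put $I=\int_{\tau_k}^{\tau_j}R^2>0$ and $D=y_k-y_j$. Since $\|\dot y\|\le R\le R^2/G_k$ on this interval, $\|D\|\le I/G_k$. Convexity, (18), (22), and the Cauchy–Schwarz inequality give

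$$\langle g_k,D\rangle\ge\phi(y_k)-\phi(y_j)\ge(1-3\vartheta)I\ge(1-3\vartheta)G_k\|D\| .$$

In particular $D\ne0$. The unit vector $\sigma=D/\|D\|$ satisfies

$$\langle\sigma_k,\sigma\rangle\ge\frac{1-3\vartheta}{1+\vartheta}\ge1-4\vartheta,\qquad\text{so}\qquad\|\sigma_k-\sigma\|\le\sqrt{8\vartheta}=0.2 .$$

On the other hand, monotonicity of $\nabla\phi$ gives $\langle g_j,\sigma\rangle\le\langle g_k,\sigma\rangle\le\|g_k\|$. Therefore

$$\langle\sigma_j,\sigma\rangle\le\frac{1+\vartheta}{4(1-2\vartheta)}<0.3 .$$

It follows that $\langle\sigma_j,\sigma_k\rangle<1/2$, that is, $\|\sigma_j-\sigma_k\|>1$. The $3^n+1$ balls of radius $1/2$ centered at the $\sigma_k$ are thus disjoint, and they lie in a ball of radius $3/2$. Comparing volumes gives a contradiction, which proves (21).

By (20) and (21), $\|v(T)\|\le C(\delta(T/2)+1/T)$ for $T\ge1$. Also, $v$ is bounded on $[0,1]$. Finally,

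$$\|\dot z\|\le\|v\|+C\delta,\qquad\|P\boldsymbol x\|\le C\|v\|,\qquad\|\nabla f(x_i)\|\le N\|\nabla\phi(y)\|+C\|P\boldsymbol x\|\le C\|v\| .$$

These inequalities give (5).

(ii) Under the hypotheses, the right side of (5) is at most $C\delta(t)$. Moreover $\delta(t)\le C\delta(t+1)$, by doubling for $t\ge1$ and by positivity for $t\le1$. Suppose that $t^i_{k+1}-t^i_k\le1$. Then (4) gives

$$\min\{a_i,c_i\}\,\delta(t^i_k+1)\le\int_{t^i_k}^{t^i_{k+1}}(\|\dot x_i\|+\|\dot q_i\|)\,dt\le C\,(t^i_{k+1}-t^i_k)\,\delta(t_k^i+1).$$

So the inter-event times have a positive lower bound that does not depend on $k$.

(iii) We prescribe a scalar gradient trajectory and recover the cost from it, in the manner of [19]. Choose $1\le T_k\uparrow\infty$ with $T_k\delta(T_k)\le4^{-k}$, and set

$$V(t)=\sum_{k\ge1}2^k\delta(T_k)e^{-t/T_k},\qquad X(t)=\int_t^\infty V(t')\,dt' .$$

Then $X(0)\le1$, $-V\le\dot V<0$, and $V(t)\to0$. Define an even function $\phi$ by

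$$\phi'(0)=0,\qquad\phi'(X(t))=V(t),\qquad\phi'(x)=V(0)\ \text{ for }x\ge X(0).$$

On $(0,X(0))$ we have $\phi''=-\dot V/V\in(0,1]$. Thus $\phi$ is convex, its gradient is $1$-Lipschitz, and its unique minimizer is zero.

Take $f_i=\phi$, $x_i(0)=X(0)$, $q_i(0)=0$, and unit gains. All agents move and trigger together, so $L\hat{\boldsymbol x}=0$, $\boldsymbol q=0$, and $x_i(t)=X(t)$.

On $[T_k,2T_k]$, the motion is monotone with speed at least $e^{-2}2^k\delta(T_k)$, while the threshold is at most $\delta(T_k)$. Hence every subinterval $(t,t+e^22^{-k}]$ contains an event. This gives $K_i(2T_k)\ge\lfloor e^{-2}2^kT_k\rfloor$, so $K_i(2T_k)/(2T_k)\to\infty$.

(iv) In (8), take $\varphi(u,s)=\frac\gamma2(u^2+s^2)$. Then $s\equiv0$, so (9) holds for all time. Parts (a) and (b) of Lemma 2 give the claim. ■
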